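# A Trichotomy for Language Learning from Stochastic Input

Claude

*Autonomous unpublished manuscript*

## Abstract

Language learning from positive data is investigated when the input is a stochastic process about which only bounds are known: a lower bound on the frequency of each string, and an upper bound on its tendency to recur. An *assumption* is an arbitrary set of such bounds. It is shown that assumptions have exactly three possible effects on learning. With probability one, either every family of uniformly recursive languages is learnable, by a window-based learner, or nothing is learnable beyond the families that are learnable from all texts. For convergence in probability there is exactly one further case. It is characterized by a new kind of tell-tale, a bounded weight that may drift through the language. Apart from computability, such a tell-tale is a finitely additive measure, and Angluin's tell-tale is the countably additive case. A single series determines which case holds. A corresponding zero–one law is proved for arbitrary sets of mixing rates.

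## 1 Introduction

In Gold's model of inductive inference [Gol67], a learner receives the strings of an unknown language and must converge to a description of it. No string is ever marked as incorrect, so the input never contradicts a guess that is too large. Angluin [Ang80] showed that a family can be learned from all texts exactly when finite *tell-tale* subsets of its languages can be enumerated. Even the regular languages fail this condition.

Stochastic input may help, because the prolonged absence of a string can serve as *indirect negative evidence*. Horning [Hor69] and Angluin [Ang88] obtained positive results when the candidate distributions are known. Kapur and Bilardi [KB92] showed that every family is learnable if the strings are drawn independently and a lower bound on their probabilities is computable. Their learner waits for each string during a suitable *window*. On the other hand, independence alone gives nothing beyond learning from all texts [Ang88]. Recent work on independent input concerns rates of convergence and agnostic variants [KMV25, HP26]. For dependent input, Vitányi and Chater [VC17] identify a measure from a given effective list.

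Between knowing a lower bound and knowing nothing there are uncountably many states of knowledge. There are many more once independence is relaxed, as it should be, since linguistic items occur in bursts [CG95]. One would expect the class of learnable families to grow gradually as the assumptions are strengthened, and ever more elaborate learners to be needed for the weaker ones.

In this work, we show that neither happens. We allow any set of bounds on frequencies and recurrence, with no condition of countability or definability. If the assumption makes even one new family learnable with probability one, then it makes all families learnable, and one fixed schedule of windows suffices. If only convergence in probability is required, exactly one intermediate class appears. In it, the learner can tell an infinite language from its finite subsets, but cannot find isolated exceptions.

Related questions have been studied in hypothesis testing. Dembo and Peres [DP94] gave a topological criterion for independent samples, and Nobel [Nob06] gave sufficient conditions for ergodic processes. Our first positive result is of the same nature as his result on uniformly ergodic families. Yao [Yao26] constructed ergodic hypotheses that are testable in probability but not almost surely. Our converse proofs draw on two familiar ideas, locking sequences [BB75] and slowly changing processes that mislead a given test (see, e.g., [Rya10]). To our knowledge, the classification and the intermediate class are new.

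Section 2 defines the model. Section 3 introduces drifting tell-tales and states the classification. Section 4 gives the learners. In Sections 5 and 6, we prove the converses by extracting tell-tales from an arbitrary successful learner. Section 7 treats the classical mixing conditions.

## 2 Model

We identify strings with positive integers through a canonical enumeration. "Almost all" means all but finitely many. A *family* $\mathcal F: L_1,L_2,\ldots$ is given by a recursive enumeration of *total indices*, that is, decision procedures for non-empty languages. A *text* for $L$ is an infinite sequence of strings whose set of entries is $L$.

An *inductive inference machine* (IIM) $M$ is an algorithm that reads a text $t$. After each initial segment $\bar t_n$ it outputs $M(\bar t_n)$, which is either 0 (no guess) or a total index. If it fails to complete a stage, it produces no further output.

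A *hole* of $L\in\mathcal F$ is a set $L\setminus L'$, where $L'\in\mathcal F$ and $L'\subsetneq L$. A *tell-tale* of $L$ is a finite subset of $L$ that meets every hole. Let $\mathbf A$ be the class of families for which some procedure, given $i$, enumerates a tell-tale of $L_i$. By [Ang80], these are exactly the families that an IIM can learn from all texts.

A *stochastic text* for $L$ is a sequence of identically distributed random strings which, with probability one, is a text for $L$. The strings need not be independent. We write $p(x)=Pr[t_1=x]$.

Fix a computable probability distribution $r$ with positive rational values, for example $r(x)=1/(x(x+1))$. It serves as a ceiling for the lower bounds. We write $r(>m)$ for $\sum_{x>m}r(x)$.

**Definition 1** A *bound* is a pair $b=(q,v)$ such that

1. $q$ is non-increasing and $0<q(x)\le r(x)/2$;
2. $v(x,n)\in[0,\infty]$ is non-decreasing in $x$, non-increasing in $n$, and tends to 0 as $n\to\infty$ for each $x$.

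In a stochastic text for $L$, a string $x\in L$ *obeys* $b$ if $p(x)\ge q(x)$ and, for all $i,n\ge1$,

$$Pr[t_i=t_{i+n}=x]\le(1+v(x,n))\,p(x)^2 .$$

The text obeys $b$ if almost all strings of $L$ do. An *assumption* is any non-empty set $\mathcal B$ of bounds. A text is *admissible* if it obeys some $b\in\mathcal B$.

Thus $v$ limits how much an occurrence of $x$ raises the probability of $x$ at distance $n$. Monotonicity in $x$ says that later strings may be rarer and more clustered. The learner does not know which bound the text obeys.

**Definition 2** $M$ learns $\mathcal F$ under $\mathcal B$ *with probability one* (w.p.o.) if, on every admissible text for any $L\in\mathcal F$, its output almost surely converges to an index for $L$. It learns *in probability* if, on every such text, the probability that $M(\bar t_n)$ is an index for $L$ tends to 1.

The first criterion implies the second. The next definition measures how much doubt a bound leaves about the $k$th string at the time scale $h(k)$.

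**Definition 3** For $b=(q,v)$ and $h:Z_+\to Z_+$, let

$$e_{b,h}(k)=\begin{cases}1&\text{if } q(k)\le 1/h(k),\\ \min\{1,\,v(k,h(k))\}&\text{otherwise.}\end{cases}$$

An assumption $\mathcal B$ is

- *strong* if there is a computable $h$ with $\sum_k e_{b,h}(k)<\infty$ for all $b\in\mathcal B$;
- *moderate* if it is not strong, but there is a computable $h$ with $e_{b,h}(k)\to0$ for all $b\in\mathcal B$;
- *weak* otherwise.

All three kinds occur. Fix a computable $q$ with rational values.

- The assumption $\{(q,0)\}$, which admits all independent texts that dominate $q$, is strong. So is polynomial decay with an unknown constant $C\ge1$, namely $v(x,n)=C\,q(x)^{-C}n^{-1/C}$. In both cases, take $h(k)=\lceil 2^k/q(k)\rceil^{k^2}$.
- Uniform decay at an unknown rate, namely $v(x,n)=a(n)$ for an arbitrary $a(n)\downarrow0$, is moderate. Any $h(k)>1/q(k)$ makes the terms vanish, and for every $h$ some $a$ makes the series diverge.
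- Exponential decay with unknown constants, namely $v(x,n)=C_x2^{-n}$ for arbitrary $C_1\le C_2\le\cdots$, is weak. Given $h$, take $C_k\ge2^{h(k)}$.

## 3 Drifting Tell-tales

A tell-tale names once and for all the strings that the learner must see. We relax this by allowing weights, and by letting them move.

**Definition 4** A *drifting tell-tale* of $L\in\mathcal F$ is a sequence $w_1,w_2,\ldots$ of non-negative rational weight functions, each supported on a finite subset of $L$, such that

(i) $\sup_j w_j(L)<\infty$;

(ii) for every hole $D$ of $L$, $w_j(D)\ge1$ for almost all $j$.

Here $w(D)=\sum_{x\in D}w(x)$. Let $\mathbf D$ be the class of families for which some procedure, given $i$, lists the successive terms of a drifting tell-tale of $L_i$ as finite tables.

Unlike the weighted tell-tale sets of [KB92], this notion depends on the family alone. Its meaning is brought out by the following proposition, which is in the spirit of Kelley's work on measures [Kel59].

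**Proposition 1** *$L$ has a drifting tell-tale if and only if some finite, finitely additive measure $\nu$ on the subsets of $L$ gives every hole measure at least 1. It has a tell-tale if and only if $\nu$ can be taken countably additive.*

**Proof:** Given the $w_j$, let $\nu(E)$ be the limit of $w_j(E)$ along a fixed non-principal ultrafilter. Conversely, given $\nu$, enumerate the holes. The first $j$ of them cut $L$ into finitely many non-empty cells. Put the measure of each cell on one of its strings, and round up to rationals, adding at most 1 in total. This defines $w_j$.

If $\nu$ is countably additive, then $\nu(L\setminus T)<1$ for some finite $T\subseteq L$, and this $T$ meets every hole. Conversely, take the counting measure on a tell-tale. ∎

We have $\mathbf A\subseteq\mathbf D$, by giving weight 1 to each string enumerated within $j$ steps. Gold's family, which consists of $Z_+$ and its non-empty finite subsets, lies in $\mathbf D\setminus\mathbf A$. For $Z_+$, let $w_j$ be a unit weight on the string $j$. A family that contains $Z_+$ and every $Z_+\setminus\{x\}$ is outside $\mathbf D$, because (ii) then contradicts (i). In particular, the regular languages are outside $\mathbf D$.

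The weights cannot be replaced by sets of bounded size. View strings as finitely supported vectors over $\mathbb F_2$. Every family of subspaces is in $\mathbf D$: spread weight 2 evenly over $L\cap\mathbb F_2^j$. Now suppose the family contains the whole space and the kernels of all finitely supported functionals. Any $c$ vectors lie in the kernel of a non-zero functional on the first $c+1$ coordinates. There are finitely many such functionals, so supports of size $c$ would miss one hole infinitely often.

We can now state the main result.

**Theorem 1** *For every assumption $\mathcal B$, the learnable families are exactly the following.*

| $\mathcal B$ | with probability one | in probability |
|---|---|---|
| strong | all families | all families |
| moderate | $\mathbf A$ | $\mathbf D$ |
| weak | $\mathbf A$ | $\mathbf A$ |

**Corollary 1** *Suppose that, under $\mathcal B$, some family outside $\mathbf A$ is learnable w.p.o., or some family outside $\mathbf D$ is learnable in probability. Then every family is learnable w.p.o. under $\mathcal B$ by the window-based learner of Section 4, with windows that do not depend on the family.*

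All proofs relativize to an arbitrary oracle. Hence Theorem 1 also holds when computability is dropped throughout: for countable families, arbitrary learners and arbitrary $h$. Proposition 1 then describes $\mathbf A$ and $\mathbf D$ completely.

## 4 Window-based Learners

Families in $\mathbf A$ are learnable w.p.o. under every assumption, by Angluin's theorem. In this section, we establish the other positive entries of the table.

Let $miss(x,n)$ be the probability that $x\in L$ does not occur in $\bar t_n$. The number of its occurrences has mean $np(x)$. For any $g$, fewer than $2gn$ ordered pairs of positions are at distance less than $g$, and each contributes covariance at most $p(x)$. If all other pairs have covariance at most $c\ge0$, Chebyshev's inequality gives

$$miss(x,n)\le\frac{2g}{n\,p(x)}+\frac{c}{p(x)^2}.\tag{1}$$

Suppose that $x$ obeys $b$ and $x\le k$. Taking $g=h(k)$, we obtain

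$$miss(x,n)\le\frac{2h(k)^2}{n}+e_{b,h}(k).\tag{2}$$

Indeed, this is trivial if $e_{b,h}(k)=1$. Otherwise $p(x)>1/h(k)$ and $v(x,h(k))\le e_{b,h}(k)$.

Let $\lambda$ be computable, with $\lambda(x)\ge x$. The *window-based learner* $M_\lambda$ outputs, at stage $n$, the index of the first $L_i$, $i\le n$, such that

1. every string of $\bar t_n$ belongs to $L_i$;
2. every $x\in L_i$ with $\lambda(x)\le n$ occurs in $\bar t_n$.

If there is none, it outputs 0. This is the scheme of [KB92] with all windows opened at the first stage, and its analysis follows theirs.

**Proposition 2** *On a stochastic text for $L\in\mathcal F$ with $\sum_{x\in L}miss(x,\lambda(x))<\infty$, $M_\lambda$ converges w.p.o. to an index for $L$. In particular, every family is learnable w.p.o. under a strong assumption.*

**Proof:** By the Borel–Cantelli Lemma, only finitely many strings of $L$ miss their windows, and these appear eventually. So $L$ passes both tests at almost all stages. Any other language either omits a string of $L$ or contains a string that never appears. It therefore fails at almost all stages, and $M_\lambda$ converges to the first index for $L$.

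Under a strong assumption, take $\lambda(x)=2^xh(x)^2$ and apply (2) with $k=x$. ∎

Under a moderate assumption, infinitely many strings may miss their windows. The learner then asks only that little weight be missing.

**Proposition 3** *Under a moderate assumption, every family in $\mathbf D$ is learnable in probability.*

**Proof:** Let $h$ be as in Definition 3. Let $k_n$ be the largest $k$ with $kh(k)^2\le n$, or 0 if there is none. Then $k_n\to\infty$. On any admissible text for a language $L$,

$$\eta_n=\max\{miss(x,n):x\in L,\ x\le k_n\}\longrightarrow0 .$$

This follows from (2) for the strings that obey the bound. Each of the finitely many others appears with probability one.

Let $w_{i,1},w_{i,2},\ldots$ be the drifting tell-tale of $L_i$. At stage $n$, let $j(i,n)$ be the largest $j\le n$ such that $w_{i,j}$ is supported in $[1,k_n]$. For fixed $i$, this is defined for large $n$ and tends to infinity. Say that $L_i$ *passes* if $j(i,n)$ is defined, $L_i$ contains all strings of $\bar t_n$, and the strings absent from $\bar t_n$ have $w_{i,j(i,n)}$-weight less than 1. The learner outputs the index of the first $L_i$, $i\le n$, that passes, or 0 if none does.

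If $L_i=L$, the expected absent weight is at most $\eta_n\sup_jw_{i,j}(L)$. By Markov's inequality, $L_i$ passes with probability tending to 1. If $L\not\subseteq L_i$, it passes with probability tending to 0. If $L\subsetneq L_i$, the whole hole $L_i\setminus L$ is absent, so $L_i$ fails at almost all stages. Only finitely many languages precede the first occurrence of $L$, and the result follows. ∎

## 5 Patched Texts

In this section and the next, $M$ is an IIM that learns $\mathcal F$ in probability under $\mathcal B$. Fix $L=L_i$ and let $x_0=\min L$. All constructions are effective, uniformly in $i$.

Let $X_1,X_2,\ldots$ be independent with distribution $r$. The *base text* has $t_n=X_n$ if $X_n\in L$, and $t_n=x_0$ otherwise. It obeys every bound and gives positive probability to every finite sequence $\sigma$ of strings from $L$. So $M(\sigma)$ is defined for all such $\sigma$.

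Following the recognizers of [KB92], say that $M$ *rejects* $\sigma$ if $M(\sigma)=0$ or the guessed language differs from $L$ on some $x\le|\sigma|$. Rejection is decidable. On a text for $L$, a rejection is an error. On an admissible text for a proper sublanguage of $L$ in $\mathcal F$, the probability of rejection at stage $n$ tends to 1.

We shall modify the base text on disjoint finite sets of strings.

**Definition 5** A *patch* consists of a finite *block* $B\subseteq L\setminus\{x_0\}$, a *duration* $N$, and a rational distribution $\pi$ on finitely many *actions*. An action is a rational stochastic matrix on $B$.

For each patch, take independent variables $U_j$, uniform on $[0,1]$, and $a_j$, with distribution $\pi$, for $j\ge1$. They are independent of the $X_n$ and of the variables of other patches. Let $J_n$ be the position of the least of $U_n,\ldots,U_{n+N-1}$. The action *in force* at stage $n$ is $a_{J_n}$. It has distribution $\pi$, and stages at distance $N$ or more use disjoint sets of variables. If $N\ge20n$, then

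$$Pr[J_1=\cdots=J_n]=\frac{N-n+1}{N+n-1}\ge0.9,\tag{3}$$

and this event is independent of $a_{J_1}$.

A finite or infinite list of patches with disjoint blocks defines a *patched text*. If $X_n$ lies in a block, $t_n$ is obtained by applying to it the action in force, with fresh randomness. Otherwise $t_n$ is as in the base text.

A patched text is stationary. Given all actions, its entries are independent, and the probability of a string depends only on the action for its own block. Thus the occurrences of any one string form a finitely dependent process. Our patches leave every string of $L$ with positive probability, so the result is a stochastic text for $L$. Strings outside the blocks obey every bound.

A finite list carries a *frontier* $f$. Its blocks lie in $[1,f]$, and blocks added later must lie above $f$. The empty list has frontier $x_0$.

A *search at level $k$* from a finite list proceeds as follows. It first looks for the least $y\in L$ with $y>\max(f,k)$, and runs forever if there is none. It then takes the least $m\ge y$ with

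$$r(>m)\le2^{-k-4}\,r(y).\tag{4}$$

For $D\subseteq L\cap(m,\infty)$, let $t^D$ be the text of the list with every string of $D$ replaced by $y$. Let $\ell_n$ be the least integer $\ell\ge m$ with $n\,r(>\ell)\le1/8$. Let $\mathcal D_n$ be the collection of sets $D\subseteq L\cap(m,\ell_n]$ such that

$$Pr[M\text{ rejects }\bar t^{\,D}_n\text{ and }X_1,\ldots,X_n\le\ell_n]\ge3/4.\tag{5}$$

This probability is a rational number that can be computed exactly. The search computes $\mathcal D_k,\mathcal D_{k+1},\ldots$ until a stopping condition is met. A *simple* search stops at the first $n$ with $\mathcal D_n\ne\emptyset$ and returns the first member $D$ of $\mathcal D_n$.

**Proposition 4** *If $H$ is a hole of $L$ disjoint from $[1,m]$, then $H\cap[1,\ell_n]\in\mathcal D_n$ for almost all $n$.*

**Proof:** The text $t^H$ is a stochastic text for $L\setminus H\in\mathcal F$. Each of its strings $x>m$ occurs independently with probability $r(x)$, so it is admissible. For large $n$, $M$ therefore rejects $\bar t^{\,H}_n$ with probability at least $7/8$. Also with probability at least $7/8$, we have $X_1,\ldots,X_n\le\ell_n$. On the latter event, replacing $H$ by $H\cap[1,\ell_n]$ does not change the first $n$ entries. ∎

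When a search stops at $n$, we add a patch with block $B=\{y\}\cup(L\cap(m,\ell_n])$ and duration $N=20n\ell_n$, and we move the frontier to $\ell_n$. For now there are two kinds of patches.

- A *thinning* patch uses one set $D\in\mathcal D_n$ and has a single action. Each $x\in D$ is kept with probability $\min\{1,1/(Nr(x))\}$ and is otherwise replaced by $y$.
- A *$\delta$-hiding* patch, where $\delta\le1/2$, has the action *idle*, which changes nothing, and actions *hide $D$* for $D\in\mathcal D_n$, which replace every string of $D$ by $y$. Its distribution $\pi$ must hide each string with probability at most $\delta$.

**Proposition 5** *The following statements hold whatever patches are added later.*

*(a) For a thinning patch, $M$ rejects at stage $n$ with probability at least $2/3$. The strings of $B$ obey $(q,v)$ if $q(k)\le1/N$.*

*(b) For a $\delta$-hiding patch, let $E$ be the event that $J_1=\cdots=J_n$ and $a_{J_1}$ is not idle, and let $\gamma=1-\pi(\text{idle})$. Then $0.9\gamma\le Pr[E]\le\gamma$. Given $E$, $M$ rejects at stage $n$ with probability at least $3/4$. The strings of $B$ obey $(q,v)$ if $v(k,N)\ge2\delta$.*

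**Proof:** When $X_1,\ldots,X_n\le\ell_n$, later patches have no effect on $\bar t_n$. Note also that all strings of $B$ exceed $k$.

(a) A string of $D$ is kept during the first $n$ stages with probability at most $n|D|/N\le1/20$. Otherwise, on the event in (5), we have $\bar t_n=\bar t^{\,D}_n$. So the probability of rejection is at least $3/4-1/20>2/3$. Each $x\in B$ occurs independently, with probability at least $\min\{r(x),1/N\}$. This is at least $q(x)$ if $q(k)\le1/N$.

(b) The estimate of $Pr[E]$ follows from (3). The variables of this patch are independent of those that define $t^D$. Conditioning on them and applying (5) gives the rejection probability.

For $x\in B$, let $\mu(x)$ be the conditional probability of $x$ at a fixed stage, given the action in force. If $x\ne y$ is hidden with probability $\delta_x\le\delta$, then $p(x)=(1-\delta_x)r(x)\ge q(x)$, and

$$\mathbb E[\mu(x)^2]=\frac{p(x)^2}{1-\delta_x}\le(1+2\delta)\,p(x)^2 .$$

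For $y$ we have $\mu(y)=r(y)+r(D)$, where $D$ is the hidden set (empty when idle). Thus $p(y)\ge r(y)$, and by (4),

$$\mathrm{Var}\,\mu(y)\le\mathbb E[r(D)^2]\le\delta\,r(>m)^2\le\delta\,p(y)^2 .$$

By the Cauchy–Schwarz inequality, every $x\in B$ satisfies $Pr[t_s=t_{s+j}=x]\le(1+2\delta)p(x)^2$ for $j\ge1$. For $j<N$ this suffices, since $v(x,j)\ge v(k,N)\ge2\delta$. For $j\ge N$ the probability equals $p(x)^2$. ∎

## 6 Extracting Tell-tales

The durations of our patches depend on $M$, and all the patches must obey one bound from an arbitrary set. We meet this difficulty by examining every possible construction before choosing the bound.

A *move at level $k$* is a deterministic procedure that extends a finite list by finitely many patches, each obtained from a search at level $k$. A *menu* specifies, effectively, finitely many moves for each level. Every menu below includes the move *thin*, which performs a simple search and adds the thinning patch.

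A *play* is a sequence of moves with strictly increasing levels, applied to the empty list. Only finitely many plays end at level $k$. The *exploration* of a menu executes, one after another, all plays that end at level 1, then all that end at level 2, and so on. There are two possible outcomes.

**Every search stops.** Then let $h(k)$ be the largest duration in any play that ends at level $k$. The function $h$ is computable. In every infinite play, all patches added at level $k$ have $N\le h(k)$.

Suppose that $e_{b,h}(k)\ge2\delta$ for a bound $b=(q,v)$. Then $q(k)\le1/h(k)$ or $v(k,h(k))\ge2\delta$. By Proposition 5, in the first case the strings of any thinning patch at level $k$ obey $b$. In the second case, the strings of any $\delta$-hiding patch at level $k$ do. We call the corresponding moves *allowed* by $b$. An infinite play of moves allowed by $b$ defines a text for $L$ that obeys $b$.

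**Some search runs forever.** During the exploration, enumerate a set $T$ as follows. When a search begins, enumerate $L\cap[1,\max(f,k)]$. When it finds $m$, enumerate $L\cap[1,m]$. In this outcome only finitely many searches begin, so $T$ is finite.

If the last search never finds $y$, then $T=L$. If it finds $y$ and is simple, then by Proposition 4 every hole meets $[1,m]$. In both cases, $T$ is a tell-tale.

We now choose menus for which the first outcome is impossible.

**Proposition 6** *If $\mathcal B$ is weak and $M$ learns $\mathcal F$ in probability, then $\mathcal F\in\mathbf A$.*

**Proof:** At level $k$, the menu contains *thin* and one move for each $j$ with $2\le j\le k$. The move for $j$ performs a simple search, and adds the patch that hides $D$ with probability $1/j$ and is otherwise idle.

Suppose that every search stops. Since $\mathcal B$ is weak, there are $b\in\mathcal B$ and $j\ge2$ such that $e_{b,h}(k)\ge2/j$ for infinitely many $k\ge j$. At each such level, play *thin* or the move for $j$, whichever is allowed by $b$. This gives an admissible text for $L$. By Proposition 5, for each of these $k$ there is a stage $n\ge k$ at which $M$ errs with probability at least $2/(3j)$. This contradicts convergence in probability.

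Hence some search runs forever. All searches are simple, so $T$ is a tell-tale of $L_i$, enumerated uniformly in $i$. ∎

**Proposition 7** *If $\mathcal B$ is not strong and $M$ learns $\mathcal F$ w.p.o., then $\mathcal F\in\mathbf A$.*

**Proof:** At level $k$, put $\delta=2^{-k-1}$. Besides *thin*, the menu contains a move that repeats the following step $1/\delta$ times. Perform a simple search, and add the patch that hides $D$ with probability $\delta$ and is otherwise idle.

Let $E_1,\ldots,E_{1/\delta}$ be the events of Proposition 5(b) for these patches. They are independent, so at least one occurs with probability at least $1-e^{-0.9}$. For each $s$, the probability that $E_s$ occurs but $M$ does not reject at the corresponding stage is at most $\delta/4$. Therefore $M$ rejects at some stage $n\ge k$ with probability at least

$$1-e^{-0.9}-1/4>1/3 .$$

The move *thin* has the same effect.

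Suppose that every search stops. Since $\mathcal B$ is not strong, $\sum_ke_{b,h}(k)=\infty$ for some $b\in\mathcal B$. Thus $e_{b,h}(k)\ge2^{-k}$ for infinitely many $k$. Play an allowed move at each such level. On the resulting admissible text, for every $k$, $M$ errs at some stage $n\ge k$ with probability at least $1/3$. These events decrease with $k$, so $M$ errs infinitely often with probability at least $1/3$, a contradiction.

As before, $T$ is a tell-tale. ∎

The last menu concentrates the small error probabilities at a single stage. The obstruction to doing so turns out to be a drifting tell-tale.

**Proposition 8** *If $\mathcal B$ is not strong and $M$ learns $\mathcal F$ in probability, then $\mathcal F\in\mathbf D$.*

**Proof:** At level $k$, put $\delta=2^{-k-1}$. For each $n$, at least one of the following objects exists, and one can be found effectively:

1. a rational distribution on $\mathcal D_n$ under which each string lies in the chosen set with probability at most $\delta$;
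2. a rational weight function $u_n\ge0$ on $L\cap(m,\ell_n]$, of total weight at most $1/\delta$, with $u_n(D)\ge1$ for all $D\in\mathcal D_n$.

If $\mathcal D_n$ is empty, take $u_n=0$. If it contains the empty set, take the point mass there. Otherwise, by linear programming duality,

$$\min\Big\{\sum_xu(x):u\ge0,\ u(D)\ge1\text{ for all }D\in\mathcal D_n\Big\}=\max\Big\{\sum_{D\in\mathcal D_n}z_D:z\ge0,\ \sum_{D\ni x}z_D\le1\text{ for all }x\Big\}.$$

If this value is at most $1/\delta$, we obtain the second object. If it is larger, normalizing $z$ gives the first.

Besides *thin*, the menu contains a move whose search stops when an object of the first kind is found. It adds the $\delta$-hiding patch with that distribution, which is never idle. By Proposition 5, either move makes $M$ reject at one fixed stage $n\ge k$ with probability at least $2/3$. If every search stopped, we could choose $b$ and an infinite play as in Proposition 7, contradicting convergence in probability. So some search runs forever.

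We output one weight function whenever the exploration examines a candidate for $y$ or a value of $n$. It gives weight 1 to each string enumerated into $T$ so far. To this we add $u_n$ if the current search is of the new kind and has just found $u_n$. Almost all outputs are made during the last search.

If that search never finds $y$, or is simple, then $T$ is a tell-tale and we are done. Otherwise, its outputs have total weight at most $|T|+1/\delta$, where $\delta$ is now fixed. A hole that meets $[1,m]$ meets $T$. Any other hole has $u_n$-weight at least 1 for almost all $n$, by Proposition 4. So the output is a drifting tell-tale of $L_i$, produced uniformly in $i$. ∎

Propositions 2, 3, 6, 7 and 8, together with Angluin's theorem, prove Theorem 1 and Corollary 1.

The method also shows that the computable lower bound of [KB92] cannot be replaced by any weaker set of lower bounds, even for independent input.

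**Corollary 2** *Let $Q$ be a non-empty set of functions $q$ as in Definition 1. Consider the independent texts in which, for some $q\in Q$, almost all strings of the language have $p(x)\ge q(x)$. If a family outside $\mathbf A$ is learnable in probability from these texts, then there is a computable $h$ such that every $q\in Q$ has $q(k)>1/h(k)$ for almost all $k$.*

**Proof:** Use the menu that contains only *thin*. All texts involved, including those of Proposition 4, are then independent. If no such $h$ existed, the argument of Proposition 6 would put the family in $\mathbf A$. ∎

## 7 Mixing Conditions

Our bounds concern pairs of positions. The classical mixing conditions restrict the dependence between the whole past $(t_1,\ldots,t_s)$ and the whole future $(t_{s+n},t_{s+n+1},\ldots)$ of a stationary text. Taking suprema over $s$, let

- $\alpha(n)$ be the supremum of $|Pr[E\cap E']-Pr[E]Pr[E']|$ over past events $E$ and future events $E'$;
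- $\beta(n)$ be the total variation distance between the joint law of past and future and the product of their laws;
- $\rho(n)$ be the supremum of the correlations between square-integrable functions of the past and of the future.

We have $\alpha(n)\le\beta(n)$. (For a survey, see [Bra05].)

A *mixing assumption* is a non-empty set of pairs $(q,a)$, with $q$ as before and $a(n)\downarrow0$. It is *strong* if it is so under Definition 3 with $v(x,n)=a(n)$. A stationary text is *$\alpha$-admissible* if, for one of the pairs, $p(x)\ge q(x)$ for almost all $x$ in the language and $\alpha(n)\le a(n)$ for almost all $n$. We define *$\beta$-admissible* texts in the same way. Here the intermediate class disappears.

**Theorem 2** *Under a strong mixing assumption, every family is learnable w.p.o. from the $\alpha$-admissible texts. Under any other mixing assumption, only the families in $\mathbf A$ are learnable, even in probability and from the $\beta$-admissible texts.*

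**Proof:** Let $h$ witness that the assumption is strong. Put

$$K(x)=2^xh(x)^2,\qquad g(x)=x+\max_{k\le K(x)}h(k),\qquad\lambda(x)=2^xg(x)h(x).$$

Fix a pair $b=(q,a)$ and let $C=\sum_ke_{b,h}(k)$. For every $k\le K(x)$ we have $\min\{1,a(g(x))\}\le e_{b,h}(k)$. Hence, for large $x$, $a(g(x))\le C/K(x)$, and also $q(x)>1/h(x)$. By (1), $miss(x,\lambda(x))\le(2+C)2^{-x}$ for almost all $x$ in the language. Proposition 2 now applies.

Suppose next that the assumption is not strong. The base text and the texts of Proposition 4 are finitely dependent, hence $\beta$-admissible. So Sections 5 and 6 apply to a learner for these texts.

At level $k$, put $\epsilon=2^{-k-4}$. Besides *thin*, the menu contains the move *burst*. It performs a simple search and adds a patch with two actions. With probability $1-\epsilon$, the action is *hide $D$*. With probability $\epsilon$, it is *release*, which changes $y$ into each $x\in D$ with probability $r(x)/(2\epsilon r(y))$ and changes nothing else. By (4), these probabilities sum to at most $1/2$. Every string of the block therefore has $p(x)\ge r(x)/2$. As in Proposition 5(b), $M$ rejects at stage $n$ with probability at least $(2/3)(1-\epsilon)>1/2$.

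Suppose that every search stops. Choose $b=(q,a)$ with $e_{b,h}(k)\ge2^{-k}$ infinitely often. At each such level, play *thin* if $q(k)\le1/h(k)$. Otherwise $a(h(k))\ge2^{-k}$, and we play *burst*. The resulting text for $L$ has $p\ge q$ on $L$, and $M$ does not converge in probability on it.

**Claim 1** *This text has $\beta(n)\le a(n)$ for all $n$.*

**Proof:** Thinning patches cause no dependence. For a burst patch, the past and future share variables $(U_j,a_j)$ only if $N>n$, and then only for $s+n\le j<s+N$. Resample all these variables and recompute the future. The new future has the same law as the old one and is independent of the past.

A given patch can cause the two futures to differ only if *release* is in force, in one of them, at some stage in $[s+n,s+N)$. The position $J$ changes between consecutive stages with probability $2/(N+1)$. So on this interval it takes fewer than 3 values on average. The $a_j$ are independent of the $U_j$, and thus the patch causes a difference with probability at most $6\epsilon$.

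If no burst patch has $N>n$, then $\beta(n)=0$. Otherwise, let $k$ be the least level of such a patch. Since $n<N\le h(k)$,

$$\beta(n)\le\sum_{k'\ge k}6\cdot2^{-k'-4}\le2^{-k}\le a(h(k))\le a(n).\qquad∎$$

The text is therefore $\beta$-admissible, a contradiction. Hence some simple search runs forever, and $\mathcal F\in\mathbf A$. ∎

For the coefficient $\rho$, no knowledge of the rate is needed. The same then holds for $\phi$-mixing and $\psi$-mixing, which imply $\rho(n)\to0$ [Bra05].

**Proposition 9** *Let $q$ be computable, positive and rational-valued. Every family is learnable w.p.o. from the stationary texts in which $p(x)\ge q(x)$ for almost all strings of the language and $\rho(g)<1$ for some $g$.*

**Proof:** We use a standard doubling argument (see [Ibr75]). Let $\sigma_n$ be the standard deviation of the number of occurrences of $x$ in $\bar t_n$. Shifting the second half of $\bar t_{2n}$ by $g$ positions gives $\sigma_{2n}\le\theta\sigma_n+2g$, where $\theta=\sqrt{2+2\rho(g)}\in(1,2)$. Hence $\sigma_{2^j}\le C\theta^j$, with $C$ independent of $x$.

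Put $\kappa=\theta/2$, $u=\lceil1/q(x)\rceil$ and $\lambda(x)=2^{xu}$. For almost all $x$ in the language, Chebyshev's inequality gives

$$miss(x,\lambda(x))\le C^2u^2\kappa^{2xu}\le C^2(u^2\kappa^u)\,\kappa^x .$$

Since $u^2\kappa^u$ is bounded, Proposition 2 applies. ∎

## 8 Conclusion

In this paper, we determined what can be learned under every assumption that bounds frequencies from below and recurrence from above. For learning with probability one, indirect negative evidence is either absent or sufficient for every family. Whenever it is present, windows capture all of it. Convergence in probability admits one more possibility, in which countably additive tell-tales are replaced by finitely additive ones.

The classification does not cover knowledge that singles out particular strings, or that compares the frequencies of two strings as in Theorem 2 of [KB92]. Nor does it address efficiency, or the question raised there about weighted tell-tale sets for an individual stochastic family. One interesting problem is to determine which further classes arise when the assumption restricts which sets of strings can be absent together.
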